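# On the role of concavity in data-based price discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes $n$ pairs of a valuation and a one-dimensional covariate, and wants to condition her price on the covariate. Xie, Zhu and Shishkin show that, for smooth distributions with strongly concave revenue, her minimax revenue deficiency is of order $n^{-1/2}$, against $n^{-2/3}$ for uniform pricing. How far can strong concavity be relaxed? We keep their smoothness conditions, with constants large enough to allow a flat stretch of revenue. We also keep a bound on the mean-square slope of the optimal price, which their assumptions imply. If revenue is merely concave, or valuations are regular in Myerson's sense, a strategy with no tuning parameters still attains $n^{-1/2}$. This is then also the minimax rate of uniform pricing, whereas their $K$-markets strategy can lose $n^{-2/5}$ for every $K$. If the second derivative of revenue may exceed zero by any fixed amount, the minimax deficiency is exactly of order $n^{-1/2}(\log n)^{3/4}$.

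## 1 Introduction

A seller who posts one price has to learn a number from her data. A seller who practices third-degree price discrimination (3PD) has to learn a function. Xie, Zhu and Shishkin (2025), henceforth XZS, measure the difference when the covariate is a one-dimensional score. With $n$ observations, the best worst-case revenue deficiency is of order $n^{-2/3}$ for uniform pricing and $n^{-1/2}$ for 3PD. The latter rate is attained by $K$-markets empirical revenue maximization (ERM), which cuts the covariate space into $K\asymp n^{1/4}$ intervals and prices each separately. XZS interpret the gap between the rates as a curse of dimensionality.

Their analysis assumes that revenue is strongly concave in the price. This assumption does two jobs: it makes the optimal price vary slowly with the covariate, and it makes that price statistically identifiable. Is the second job needed for earning revenue? Does the curse survive without it?

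We keep the smoothness conditions of XZS, assume directly that the optimal price has bounded mean-square slope, and vary the shape restriction. The minimax rates are as follows, provided the smoothness constants are not too small (see Assumption 1).

| Shape restriction | Uniform pricing | 3PD |
|---|---|---|
| Strongly concave revenue (XZS) | $n^{-2/3}$ | $n^{-1/2}$ |
| Concave revenue, or Myerson regularity | $n^{-1/2}$ | $n^{-1/2}$ |
| Second derivative of revenue at most $\kappa$, for any fixed $\kappa>0$ | $n^{-1/2}$ | $n^{-1/2}(\log n)^{3/4}$ |

The last two entries of the 3PD column are our main results.

The first shows that the XZS guarantee extends to zero curvature without even a logarithmic loss. In the worst case, learning a pricing function then costs only a constant factor more than learning one price. A new strategy is needed, because on some concave and regular distributions $K$-markets ERM loses order $n^{-2/5}$ for every $K$. Ours refines the markets repeatedly, and changes an inherited price only when the local data reject it.

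The second shows that zero curvature is the limit. Once slight convexity is allowed, every strategy loses an extra factor $(\log n)^{3/4}$, and a constrained form of ERM matches this bound.

### 1.1 Related literature

**Pricing from samples.** Without covariates, the effect of curvature is well understood. See Huang, Mansour and Roughgarden (2018), and the additive sample complexities collected by Dai, Lin and Slivkins (2026, Theorem B.10). We claim no novelty for the uniform pricing column. With a covariate, XZS is the closest work. Devanur, Huang and Psomas (2016) assume that the covariate orders valuations by stochastic dominance, and seek multiplicative guarantees. Chen and Gallego (2021) study online personalized pricing under a curvature condition. Tullii, Gaucher, Merlis and Perchet (2024) avoid such a condition in an additive valuation model. Both observe purchase decisions rather than valuations.

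**Empirical processes at critical entropy.** Learning a pricing function resembles learning a classification boundary in the plane. Boundaries with one derivative are the critical case, in which entropy bounds give $n^{-1/2}\log n$ (Mammen and Tsybakov, 1999). The exponent $3/4$ comes from random matching (Shor, 1986; Leighton and Shor, 1989). Our general upper bound follows Talagrand's (2014, Chapter 4) treatment of that problem.

Our lower bound borrows from the matching literature the idea of adding thin tents at many scales, so that their slopes add in mean square. Those results concern the supremum of an empirical process. A minimax bound for pricing needs more: the hidden curve must be optimal among *all* pricing functions, and it must stay hidden from a seller who may use any pricing function.

**Multiscale methods.** Moving from coarse to fine estimates under the control of local tests goes back to Lepski (1990); see also Goldenshluger and Nemirovski (1997). Our first strategy is in that spirit. We sum its errors over scales by a Carleson-type argument from dyadic harmonic analysis.

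## 2 Setup

A buyer has valuation $Y\in[0,1]$ and covariate $X\in[0,1]$, with joint distribution $F$. Write
$$S(y|x)=\mathbb P(Y\ge y\mid X=x),\qquad r(y,x)=yS(y|x).$$
A measurable pricing function $p:[0,1]\to[0,1]$ earns $R(p)=\mathbb E\,r(p(X),X)$. It is *optimal* if $p(x)$ maximizes $r(\cdot,x)$ for every $x$. Given an optimal $p^*$, the *deficiency* of $p$ is $D(p)=R(p^*)-R(p)$.

A strategy maps $n$ i.i.d. draws $(Y_i,X_i)$ from $F$ to a pricing function $\hat p$, possibly at random. For a class $\mathcal G$ of distributions, let
$$\mathscr R_n^D(\mathcal G)=\inf_{\hat p}\sup_{F\in\mathcal G}\mathbb E\,D(\hat p).$$
Define $\mathscr R_n^U(\mathcal G)$ likewise, with both the strategy and the benchmark restricted to constant prices.

**Assumption 1.** Fix $C_0\ge17$, $\overline C\ge5$, $0<\underline C\le1\le\overline C'$ and $\Lambda>0$.

1. The conditional density $f_{Y|X}(\cdot|x)$ is $C_0$-Lipschitz for every $x$.
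2. $|\partial_y^2r|$ and $|\partial_x\partial_yr|$ are at most $\overline C$ almost everywhere.
3. $\underline C\le f_X\le\overline C'$.
4. Some optimal $p^*$ takes values in $(0,1)$, and $f_{Y|X}$ is continuously differentiable near its graph.
5. This $p^*$ is absolutely continuous, with $\int_0^1|p^{*\prime}(x)|^2dx\le\Lambda^2$.

Let $\mathcal F_\kappa$ consist of the distributions that satisfy Assumption 1 and $\partial_y^2r(y,x)\le\kappa$ for every $x$ and almost every $y$.

Parts 1–4 are the conditions of XZS other than strong concavity. They show that, when $\kappa<0$, the optimal price is $\overline C/|\kappa|$-Lipschitz. Their class is therefore $\mathcal F_\kappa$ with $\kappa<0$ and $\Lambda\ge\overline C/|\kappa|$. The numerical restrictions on the constants are used only for lower bounds. Some restriction is needed, since a small $C_0$ forces strong concavity.

Concavity in the price differs from regularity in the sense of Myerson (1981), so we treat both. A distribution with survival function $S$ is *regular* if it is supported on an interval, has a positive density $f$ in the interior, and its virtual value $\varphi(y)=y-S(y)/f(y)$ is nondecreasing there. Let $\mathcal F_{\rm reg}$ consist of the distributions that satisfy Assumption 1 and whose conditional distributions are all regular.

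**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ refer to all sufficiently large $n$. Their implied constants, and constants $c,C$, depend only on the fixed parameters in the relevant statement. We write $|I|$ for the length of an interval, and $P_ng$ and $Pg$ for the sample and population means of $g(Y,X)$.

## 3 Two pricing strategies

### 3.1 Concave revenue or regular valuations

Put $\lambda=n^{-1/2}$ and $m=\lfloor\log_2\sqrt n\rfloor$. A *market of level $l$* is one of the $2^l$ equal intervals partitioning $[0,1]$, where $0\le l\le m$. Each market $I$ has a price grid and an empirical revenue,
$$G_I=\{0,|I|,2|I|,\dots,1\},\qquad \hat R_I(y)=\frac1n\sum_{i=1}^n y\,\mathbf 1\{Y_i\ge y,\ X_i\in I\}.$$
The *price-band strategy* has three steps.

1. In every market, choose
$$\underline p_I\in\arg\max_{y\in G_I}\{\hat R_I(y)-\lambda y\},\qquad \overline p_I\in\arg\max_{y\in G_I}\{\hat R_I(y)+\lambda y\}.$$
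Adding the two optimality inequalities shows that $\underline p_I\le\overline p_I$.
2. Proceeding from level $0$ to level $m$, let $\hat p_I$ be the point of $[\underline p_I,\overline p_I]$ nearest to the price of the parent market. The market $[0,1]$ inherits the price $0$.
3. Charge $\hat p(x)=\hat p_I$, where $I$ is the level-$m$ market containing $x$.

The grids are nested, so $\hat p_I\in G_I$.

**Theorem 1.** *Suppose that $f_X\le B$ and $f_{Y|X}\le B$, and that some optimal $p^*$ is absolutely continuous with $\|p^{*\prime}\|_2\le\Lambda$. Suppose also that, for each $x$, either $r(\cdot,x)$ is concave or the conditional distribution is regular. Then the price-band strategy satisfies*
$$\mathbb E\,D(\hat p)\le C(B,\Lambda)\,n^{-1/2}.$$

The theorem covers $\mathcal F_0$ and $\mathcal F_{\rm reg}$, because a $C_0$-Lipschitz density on $[0,1]$ is at most $1+C_0$. It needs no continuity of the conditional distribution in $x$, and the strategy uses neither $B$ nor $\Lambda$.

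Each level produces errors with constant probability, so one might expect a factor $\log n$. It does not appear because errors are rare at scales where revenue is steep, and geometrically cheap at scales where it is flat.

### 3.2 No shape restriction

Fix $V>0$ and put $K=\lceil\sqrt n\rceil$. Let $\mathcal P$ consist of the functions that are constant on each of $K$ equal intervals, take values in $\{0,1/K,\dots,1\}$, and have total variation at most $V+1$. *Variation-constrained ERM* maximizes empirical revenue over $\mathcal P$.

**Theorem 2.** *Suppose that $f_X\le B$ and that some optimal $p^*$ has total variation at most $V$. For $n\ge2$, variation-constrained ERM satisfies*
$$\mathbb E\,D(\hat p)\le C(B,V)\,n^{-1/2}(\log n)^{3/4}.$$

The conditional distributions are otherwise arbitrary and may have atoms. One may take $V=\Lambda$ under Assumption 1, and $V=1$ whenever some optimal pricing function is monotone.

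## 4 Information-theoretic limits without strong concavity

### 4.1 Price discrimination

**Theorem 3 (Lower bound for all strategies).** *Let $\kappa>0$ be fixed, or let $\kappa=n^{-1/5}$.*

1. *$\mathscr R_n^D(\mathcal F_\kappa)\gtrsim n^{-1/2}(\log n)^{3/4}$.*
2. *On the subclass of $\mathcal F_\kappa$ with a nondecreasing, $\Lambda$-Lipschitz optimal pricing function, the minimax deficiency is $\gtrsim n^{-1/2}(\log n)^{1/2}$.*

The next result explains why Theorem 1 needs a new strategy. In it, $K$-markets ERM uses the same conventions for ties and empty samples in every market.

**Theorem 4 (Lower bound for $K$-markets ERM).** *For every large $n$ there is $F\in\mathcal F_0\cap\mathcal F_{\rm reg}$ under which, for every $K\ge1$, the expected deficiency of $K$-markets ERM is at least $cn^{-2/5}$.*

### 4.2 Uniform pricing

The following bounds are standard in substance. We include them to confirm that they hold within our classes.

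**Proposition 1.** *For $\mathcal G=\mathcal F_0\cap\mathcal F_{\rm reg}$, both $\mathscr R_n^U(\mathcal G)$ and $\mathscr R_n^D(\mathcal G)$ are $\gtrsim n^{-1/2}$. For every class $\mathcal G$, $\mathscr R_n^U(\mathcal G)\lesssim n^{-1/2}$.*

Together with Theorems 1–3, this gives the rates stated in the introduction.

**Corollary 1.** *On each of $\mathcal F_0$ and $\mathcal F_{\rm reg}$, we have $\mathscr R_n^D\asymp\mathscr R_n^U\asymp n^{-1/2}$. For each fixed $\kappa>0$,*
$$\mathscr R_n^U(\mathcal F_\kappa)\asymp n^{-1/2},\qquad \mathscr R_n^D(\mathcal F_\kappa)\asymp n^{-1/2}(\log n)^{3/4}.$$

### 4.3 Sketch of the proof of Theorem 3

We start from a revenue curve that is flat over an interval of prices. At each of $L\asymp\log n$ scales, the optimal pricing function bends up or down by tents of slope $\epsilon$. Each correct bend earns a ridge of extra revenue of height $a$. A single bend is hard to detect when $na^2/\epsilon$ is small, and the mean-square slope stays bounded when $\epsilon^2L\lesssim1$. The revenue at stake is thus $aL\asymp n^{-1/2}L^{3/4}$.

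If ridges appeared only along the optimal function, the many fine ridges could reveal the coarse bends. We therefore continue the construction, with independent signs, along every wrong branch as well. This gives the seller exponentially many branches to search at each $x$. A change of measure shows that the search recovers only a small part of the revenue at stake.

## 5 Discussion

The polynomial gap between the two minimax rates in XZS depends on strong concavity. Given a slowly varying optimal price, strengthening concavity to strong concavity improves the uniform rate by a factor $n^{1/6}$ and leaves the 3PD rate unchanged. So the gap closes on $\mathcal F_0$ because uniform pricing becomes harder while 3PD does not. These are worst-case comparisons of expected revenue, each against its own benchmark. They do not rank the two forms of pricing for a particular distribution or in small samples.

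**An open problem.** Corollary 1 is sharp under a mean-square bound on the slope of $p^*$. If $\kappa>0$ and the slope is bounded pointwise, Theorems 2 and 3 only place the exponent of $\log n$ between $1/2$ and $3/4$. We do not know its value.

## Appendix A Proofs of the upper bounds

We use Bernstein's inequality in the following form: if $|g|\le1$ and $\varepsilon>0$, then
$$\mathbb P\big((P_n-P)g\ge\varepsilon\big)\le\exp\Big(-\frac{n\varepsilon^2}{2Pg^2+2\varepsilon}\Big).\tag{1}$$
The right side is at most $e^{-z}$ when $\varepsilon=\sqrt{2zPg^2/n}+2z/n$.

### Proof of Theorem 1

Assume $B\ge1$, and take $\rho,\delta,A$ from Lemma C.2. For a market $I$, let $[d_I,u_I]$ be the smallest interval with endpoints in $G_I$ that contains $p^*(I)$. These intervals shrink from parent to child, and
$$u_I-d_I\le\int_I|p^{*\prime}|+2|I|\le\Lambda|I|^{1/2}+2|I|.\tag{2}$$
Fix a level $l_0=l_0(B,\Lambda)$ from which on the right side is at most $\delta$. Since $D\le1$, we may assume $m\ge l_0$. All markets below have level between $l_0$ and $m$.

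Write $I^+$ for the parent of $I$. Put $w_I=2^{l_0}$ at level $l_0$, and $w_I=(u_{I^+}-d_{I^+})/|I|$ at later levels. In both cases $u_I-d_I\le w_I|I|$.

Let $w(x)=\max_{I\ni x}w_I$. By (2), $w\le2^{l_0}+4+2M$, where $M$ is the dyadic maximal function of $|p^{*\prime}|$. Doob's inequality gives $\|M\|_2\le2\Lambda$, so
$$\int_0^1w(x)^2dx\le C.\tag{3}$$

**Step 1: reduction.** Revenue is $B$-Lipschitz in the price. By (2), the level-$m$ markets with $\hat p_I\in[d_I,u_I]$ contribute at most $B^2(\Lambda+2)2^{-m}\le C\lambda$ to the deficiency.

We bound the contribution $D_+$ of the level-$m$ markets with $\hat p_I>u_I$. The case $\hat p_I<d_I$ follows by the same argument, reversing the direction of prices and exchanging $\underline p$ with $\overline p$.

**Step 2: slopes.** For $j\ge1$, put $y_j(I)=u_I+j|I|$ and
$$s_j(I)=\frac1\lambda\int_I\frac{\rho(u_I,x)-\rho(y_j(I),x)}{j|I|}\,f_X(x)\,dx\ \ge0.$$
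Set $s_j(I)=\infty$ if $y_j(I)>1$.

The rate of descent of a chord of a concave function does not fall when either endpoint moves right. Hence $s_j(I)$ is nondecreasing in $j$. For the same reason, the children $I',I''$ of $I$ satisfy
$$s_j(I')+s_j(I'')\le s_j(I).\tag{4}$$
For $x\in I$ we have $y_j(I)-p^*(x)\le(j+w_I)|I|$. Comparing the chord from $p^*(x)$ with the chord from $u_I$, Lemma C.2 gives, whenever $y_j(I)\le1$,
$$\int_I\big[r(p^*(x),x)-r(y_j(I),x)\big]f_X(x)\,dx\le A\lambda|I|(j+w_I)s_j(I).\tag{5}$$

**Step 3: error probabilities.** Fix $I$ and $j$ with $y_j\le1$. Let
$$g_j=\big(y_j\mathbf 1\{Y\ge y_j\}-u_I\mathbf 1\{Y\ge u_I\}\big)\mathbf 1\{X\in I\},$$
$$\Delta_j=\frac{-Pg_j}{\lambda|I|},\qquad Z_j=\frac{(P_n-P)g_j}{\lambda|I|}.$$
Lemma C.2 gives $\Delta_j\ge js_j$. Since $r(u_I,x)\ge r(y_j,x)$ on $I$ and $\lambda\le|I|$, Lemma C.1 gives $Pg_j^2\le|I|^2(Bj+\Delta_j)$. By (1),
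$$\mathbb P(Z_j\ge t)\le\exp\Big(-\frac{t^2}{2(Bj+\Delta_j+t)}\Big).$$
Put $c=1/(4B+12)$. If $\underline p_I=y_j$, comparison with the grid price $u_I$ yields $Z_j\ge\Delta_j+j$. Therefore
$$\mathbb P(\underline p_I=y_j)\le e^{-cj}e^{-cs_j}.\tag{6}$$
If $\overline p_I=y_k$, the same comparison yields $Z_k\ge\Delta_k-k$. When $s_j\ge2$ and $k\ge j$, we have $\Delta_k\ge ks_j\ge2k$. The event then implies $Z_k\ge\Delta_k/2$, and has probability at most $e^{-c\Delta_k}\le e^{-cks_j}$. Summing over $k\ge j$ gives
$$\mathbb P(\overline p_I\ge y_j)\le Ce^{-cs_j}.\tag{7}$$
After enlarging $C$, this also holds when $s_j<2$.

**Step 4: assigning each loss to a market.** Suppose that $x$ lies in a level-$m$ market $I$ with $\hat p_I>u_I$. Replace $I$ by $I^+$ for as long as the level of $I$ exceeds $l_0$, $\hat p_I\le\hat p_{I^+}$, and $\hat p_{I^+}>u_{I^+}$. The process ends at a market $I\ni x$ with
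$$p^*(x)\le\hat p(x)\le\hat p_I=y_j(I)\quad\text{for some }j\ge1.$$
It can end in three ways.

- The level is $l_0$. Then $j\le2^{l_0}=w_I$.
- $\hat p_I>\hat p_{I^+}$. Then $\hat p_I=\underline p_I$.
- $\hat p_I\le\hat p_{I^+}\le u_{I^+}$. Then $j\le w_I$.

In each case the event
$$E_{I,j}=\{\underline p_I=y_j(I)\}\cup\{j\le w_I,\ \overline p_I\ge y_j(I)\}$$
occurs. The loss at $x$ is at most $r(p^*(x),x)-r(y_j(I),x)$, because revenue is nonincreasing above $p^*(x)$. So $D_+$ is at most the sum, over all $(I,j)$, of $\mathbf 1_{E_{I,j}}$ times the left side of (5).

**Step 5: summation.** Put $H_j(w)=(j+w)(e^{-cj}+\mathbf 1\{j\le w\})$, which is nondecreasing in $w$. By (5)–(7), and then by (4) and Lemma C.3,
$$\mathbb E\,D_+\le C\lambda\sum_{j\ge1}\sum_I|I|\,H_j(w_I)\,s_j(I)e^{-cs_j(I)}\le C\lambda\int_0^1\sum_{j\ge1}H_j(w(x))\,dx.$$
Since $\sum_jH_j(w)\le C(1+w^2)$, (3) completes the proof. ∎

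### Proof of Theorem 2

**Approximation.** On each of the $K$ intervals, round the infimum of $p^*$ down to the grid. The sequence of infima has variation at most $V$, and rounding adds at most $1$. The resulting function $\bar p$ thus lies in $\mathcal P$. Since $\bar p\le p^*$, Lemma C.1 gives
$$\min_{p\in\mathcal P}D(p)\le B\int_0^1(p^*-\bar p)\le\frac{B(V+1)}K.\tag{8}$$

**Estimation.** Counting initial values, signs of jumps and sizes of jumps gives $|\mathcal P|\le2^{(V+4)K}$. Let $N$ be the least integer with $2^N\ge(V+4)K$. Then $N\lesssim\log n$ and $2^N/n\lesssim n^{-1/2}$.

Take the partitions $\mathcal A_k$ and diameters $e_k(p)$ from Lemma C.4. In every cell fix a minimizer of $D$. For $k<N$, let $\pi_k(p)$ be the minimizer chosen in the cell of $\mathcal A_k$ containing $p$, and put $\pi_N(p)=p$. Then $D(\pi_k(p))\le D(p)$, and $\pi_0$ minimizes $D$ over $\mathcal P$. As the partitions are nested, there are at most $2^{2^k}$ pairs $(\pi_k(p),\pi_{k-1}(p))$.

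Write $g_p=p(X)\mathbf 1\{Y\ge p(X)\}$. Because $p^*$ is optimal at every $x$,
$$\mathbb E\,|r(p(X),X)-r(\tilde p(X),X)|\le D(p)+D(\tilde p)$$
for all $p,\tilde p$. Lemma C.1 therefore gives
$$P\big(g_{\pi_k(p)}-g_{\pi_{k-1}(p)}\big)^2\le Be_{k-1}(p)+2D(p).$$
For $u\ge1$, apply (1) with $z=u2^k$ to every pair at step $k$. With probability at least $1-Ce^{-u}$, every $p\in\mathcal P$ satisfies
$$(P_n-P)(g_p-g_{\pi_0})\le C\sqrt{\frac un}\sum_{k<N}\big(2^ke_k(p)\big)^{1/2}+C\sqrt{\frac{u2^ND(p)}n}+C\frac{u2^N}n.$$
By Hölder's inequality and Lemma C.4, the sum is at most $CN^{3/4}$.

For $p=\hat p$, the left side is at least $D(\hat p)-D(\pi_0)$. The middle term on the right is at most $D(\hat p)/2+Cu2^N/n$. Using (8), we obtain $D(\hat p)\le Cun^{-1/2}N^{3/4}$ with probability at least $1-Ce^{-u}$. Integrating over $u$ proves the theorem. ∎

## Appendix B Proofs of the lower bounds

Throughout, $X$ is uniform. We perturb the revenue curve
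$$r_0(y)=\tfrac18-2\operatorname{dist}\big(y,[\tfrac14,\tfrac34]\big)^2,$$
using Lemma C.5 to obtain valid distributions.

### Proof of Theorem 3

Put
$$L=\lfloor\tfrac18\log_4n\rfloor,\qquad\beta=\min\{\Lambda/2,\,1/8\},\qquad a=\sqrt{\tau\epsilon/n}.$$
Here $\epsilon=\beta/\sqrt L$ for part 1 and $\epsilon=\beta/L$ for part 2. The constant $\tau\in(0,1]$ is chosen in Step 5. We prove a lower bound of order $aL$, which gives both parts.

**Step 1: construction.** Call $I=[k4^{-l},(k+1)4^{-l})\subset[0,1]$ *active* if $1\le l\le L$ and $k\equiv1$ or $2\pmod4$. Let $T_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$ be the tent over $I$. An active interval is one of the two middle quarters of its parent. So for active $J\subsetneq I$ and $x\in J$,
$$T_I(x)\ge|J|+T_J(x)\ge3T_J(x).\tag{9}$$

A *node* $v=(I,\omega)$ consists of an active interval $I$ and a sign $\omega_J\in\{-1,1\}$ for each active $J\supsetneq I$. Its center line is
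$$c_v(x)=c_0(x)+\epsilon\sum_{J\supsetneq I}\omega_JT_J(x),\qquad c_0(x)=\tfrac12+\beta(x-\tfrac12).$$
This function is affine on $I$.

Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$. Take $\chi$ nonzero with compact support in $(1/4,1/2)$. Take $\zeta$ equal to $1$ on $[-1/2,1/2]$, with compact support in $(-1,1)$. Put $\chi_I(x)=\chi((x-\inf I)/|I|)$.

Let $\theta$ assign a sign $\theta_v$ to every node, and define
$$r_\theta(y,x)=r_0(y)+a\sum_{v=(I,\omega)}\chi_I(x)\,\zeta\Big(\frac{y-c_v(x)}{\epsilon T_I(x)}-\theta_v\Big).\tag{10}$$
A summand is zero where $\chi_I=0$. Each summand is smooth, since $T_I$ is affine and at least $|I|/4$ on the support of $\chi_I$.

**Step 2: the optimal price.** Fix $x$ that is not a multiple of $4^{-L}$. Let $I_1\supsetneq\dots\supsetneq I_b$ be the active intervals containing $x$, so $b\le L$. Put $t_k=\epsilon T_{I_k}(x)$ and $\chi_k=\chi_{I_k}(x)$. By (9), $t_{k+1}\le t_k/3$.

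For $\omega\in\{-1,1\}^b$, write $v_k(\omega)=(I_k,(\omega_1,\dots,\omega_{k-1}))$. Define the *lane* of $(\omega_1,\dots,\omega_k)$ as the open price interval with center $c_0(x)+\sum_{i\le k}\omega_it_i$ and radius $t_k$. The two one-step extensions of a sign sequence have disjoint lanes, and both lie inside its own lane. All lanes lie in $[3/8,5/8]$.

The summand of $v_k(\omega)$ vanishes outside the lane of $(\omega_1,\dots,\omega_{k-1},\theta_{v_k(\omega)})$. The lanes containing a given price $y$ form a chain. Extend their signs in a fixed way to a sequence $\omega=\omega(y,x)\in\{-1,1\}^b$, which does not depend on $\theta$. Then
$$r_\theta(y,x)\le\tfrac18+a\sum_k\chi_k\mathbf 1\{\theta_{v_k(\omega)}=\omega_k\}=\tfrac18+\tfrac a2\big(W(x)+M_\omega(\theta)\big),\tag{11}$$
where
$$W(x)=\sum_k\chi_k,\qquad M_\omega(\theta)=\sum_k\chi_k\,\omega_k\,\theta_{v_k(\omega)}.$$

Define signs $\omega_I^\theta$ recursively, from long intervals to short ones, by $\omega^\theta_I=\theta_v$ with $v=(I,(\omega_J^\theta)_{J\supsetneq I})$. Put
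$$p_\theta=c_0+\epsilon\sum_{I\text{ active}}\omega_I^\theta T_I.$$
Since $\sum_{i>k}t_i\le t_k/2$, the price $p_\theta(x)$ lies in the middle half of each of its lanes. Hence $r_\theta(p_\theta(x),x)=1/8+aW(x)$. By (11), $p_\theta(x)$ is optimal, and by continuity it is optimal at the finitely many excluded points too. Moreover,
$$r_\theta(p_\theta(x),x)-r_\theta(y,x)\ge\tfrac a2\big(W(x)-M_{\omega(y,x)}(\theta)\big).\tag{12}$$

**Step 3: membership in the class.** The derivatives $T_I'$ are Haar functions, orthogonal to one another and to constants. The active intervals of each level have total length $1/2$. Thus
$$\|p_\theta'\|_2^2=\beta^2+\epsilon^2L/2\le\Lambda^2.$$
In part 2 we also have $|p_\theta'-\beta|\le\epsilon L=\beta$, so $p_\theta$ is nondecreasing and $\Lambda$-Lipschitz.

We have $|c_v'|\le L$ and $1/\epsilon\le L/\beta$. So each summand in (10) has derivatives of order at most two bounded by $C(L^24^L)^2$. At most $L$ summands are nonzero at any point. Hence
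$$\|r_\theta-r_0\|_{C^2}\le CaL^516^L\le CL^5n^{-1/4}=o(n^{-1/5}).$$
By Lemma C.5 and the concavity of $r_0$, for large $n$ every $r_\theta$ defines a distribution in $\mathcal F_\kappa$. Its density $f_\theta$ takes values in $[1/9,3]$.

**Step 4: changing the signs along one branch.** Fix $x$ and $\omega$. Suppose that $\theta$ and $\theta'$ differ only at the nodes $v_k=v_k(\omega)$. The summand of $v_k$ is supported in
$$Q_k=\{(y,x'):x'\in I_k,\ |y-c_{v_k}(x')|\le2\epsilon T_{I_k}(x')\},$$
which has area $\epsilon|I_k|^2$. Since $f_\theta=-\partial_y(r_\theta/y)$,
$$|f_\theta-f_{\theta'}|\le\frac{Ca}\epsilon\sum_k|I_k|^{-1}\mathbf 1_{Q_k}.$$
The numbers $|I_k|^{-1}$ are distinct powers of $4$, so at each point the sum is at most $4/3$ times its largest term. Squaring and integrating gives
$$\|f_\theta-f_{\theta'}\|_2^2\le\frac{Ca^2}{\epsilon^2}\sum_k|I_k|^{-2}\,\epsilon|I_k|^2\le\frac{C\tau L}n.$$
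Fix $\nu\ge2$. The densities are bounded above and below, so Taylor's theorem gives
$$\int f_\theta^\nu f_{\theta'}^{1-\nu}\le1+C_\nu\|f_\theta-f_{\theta'}\|_2^2.$$
Writing $\mathbb P_\theta$ for the law of the sample, we conclude that
$$\mathbb E_{\theta'}\big[(d\mathbb P_\theta/d\mathbb P_{\theta'})^\nu\big]\le e^{C_\nu\tau L},\tag{13}$$
where $C_\nu$ does not depend on $\tau$.

**Step 5: no strategy finds a good branch.** Draw $\theta$ uniformly, and then draw the sample from $\mathbb P_\theta$. Treat any random seed as part of the sample. Put $\eta=\frac18\int\chi$, so that $\int_0^1W=4\eta L$.

Fix a strategy and a point $x$. Let $\hat\omega=\omega(\hat p(x),x)$ and $\mu_\omega=\mathbb P(\hat\omega=\omega)$. For each fixed $\omega$, Hoeffding's inequality gives
$$\mathbb P(M_\omega(\theta)\ge\eta L)\le e^{-\eta^2L/2}.$$
Obtain $\theta'$ from $\theta$ by redrawing the signs at $v_1(\omega),\dots,v_b(\omega)$ independently. Then $\theta'$ is uniform and independent of $M_\omega(\theta)$. Change the law of the sample from $\mathbb P_\theta$ to $\mathbb P_{\theta'}$, and apply Hölder's inequality jointly over $\theta$, $\theta'$ and the sample. By (13),
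$$\begin{aligned}\mathbb P\big(\hat\omega=\omega,\ M_\omega(\theta)\ge\eta L\big)&\le\Big(\mathbb E\big[\mathbf 1\{M_\omega(\theta)\ge\eta L\}\,\mathbb P_{\theta'}(\hat\omega=\omega)\big]\Big)^{1-1/\nu}e^{C_\nu\tau L}\\&\le\big(e^{-\eta^2L/2}\mu_\omega\big)^{1-1/\nu}e^{C_\nu\tau L}.\end{aligned}$$
There are at most $2^L$ sequences, and their probabilities $\mu_\omega$ sum to one. So $\sum_\omega\mu_\omega^{1-1/\nu}\le2^{L/\nu}$, and
$$\mathbb P\big(M_{\hat\omega}(\theta)\ge\eta L\big)\le\exp\Big(L\Big[-\frac{\eta^2}4+\frac{\log2}\nu+C_\nu\tau\Big]\Big).$$
Choose $\nu$ large, and then $\tau$ small, so that the bracket is at most $-\eta^2/8$. Since $M_{\hat\omega}\le L$, we get $\mathbb E\,M_{\hat\omega}\le2\eta L$ for large $n$, uniformly in $x$ and in the strategy.

Integrating (12) over $x$ now gives
$$\mathbb E\,D(\hat p)\ge\tfrac a2(4\eta L-2\eta L)=\eta\sqrt{\tau\epsilon/n}\;L.$$
The supremum over $\theta$ is at least this average. Substituting the two values of $\epsilon$ proves the theorem. ∎

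### A concave and regular family

Fix a smooth $\xi:[0,1]\to[0,1]$ that equals $1$ on $[1/4,3/4]$ and has support in $(1/8,7/8)$. Consider
$$r(y,x)=r_0(y)-t(x)\,\xi(y)\,(y-q(x))^2.\tag{14}$$
Here $t$ and $q$ are smooth, $0<t\le t_0$, $|t'|\le10t_0$, $5/16\le q\le3/8$ and $|q'|\le\min\{\Lambda,1\}$.

For a small absolute constant $t_0$, Lemma C.5 applies. The second derivative in $y$ is $-2t$ on $(1/4,3/4)$ and $-4+O(t_0)$ elsewhere. So revenue is concave, the optimal price is $q$, and the distribution lies in $\mathcal F_0$.

It is also regular. Its density is positive and Lipschitz. With primes denoting derivatives in $y$, the derivative of the virtual value has the sign of
$$2f^2+Sf'=(-r''S-2r'f)/y.$$
Outside $[1/4,3/4]$ we have $f\ge1/9$ and $f'\ge-Ct_0$, so this is positive. Inside, its sign is that of $2tS-2r'f$, which is nonnegative if $r'\le0$. If $r'=S-yf>0$, then $f\le4S$ and $r'=2t(q-y)\le t/4$, so it is again nonnegative.

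Finally, every price $y$ satisfies
$$r(q(x),x)-r(y,x)\ge\frac{t(x)(y-q(x))^2}{256}.\tag{15}$$
This is immediate on $[1/4,3/4]$. Outside that interval, concavity makes the loss at least $t(x)/256$.

### Proof of Proposition 1

In (14), take $t$ constant and $q$ equal to one of two fixed constants $q_1\ne q_2$. Then $Y$ is independent of $X$, and the uniform and 3PD benchmarks coincide.

The two densities differ by $O(t)$, so their Kullback–Leibler divergence is at most $Ct^2$. By (15), the losses of any price under the two distributions sum to at least $ct$. Suppose a price is computed from data whose two laws are at total variation distance at most $1/2$. Then
$$\text{its two expected losses sum to at least }ct/2.\tag{16}$$
By Pinsker's inequality, this applies to the full sample when $t$ is a small multiple of $n^{-1/2}$. That proves the uniform lower bound, and integrating over $x$ proves the 3PD lower bound.

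Uniform ERM loses at most twice the largest error of the empirical survival function. By the Dvoretzky–Kiefer–Wolfowitz inequality, that error has expectation $O(n^{-1/2})$. ∎

### Proof of Theorem 4

In (14), fix a function $q$ that equals distinct constants $q_1$ on $[0,1/5]$ and $q_2$ on $[4/5,1]$, and is affine with nonzero slope on $[2/5,3/5]$. Let $t=t_0$ on the middle fifth and $t=c_1n^{-2/5}$ on the two outer fifths, where $c_1$ is a small constant.

Suppose $K\le n^{1/5}$. Any step function with at most $K$ pieces has squared $L_2$ distance at least $cK^{-2}$ from $q$ on the middle fifth. By (15), its deficiency is at least $cn^{-2/5}$.

Suppose $K>n^{1/5}$. Pair $\lfloor K/5\rfloor$ markets in the left fifth with as many in the right fifth. In both markets of a pair, the same rule is applied to the valuations that fall in the market. Each observation falls in a given market with probability $1/K$. So the two inputs have Kullback–Leibler divergence at most
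$$C\,\frac nK\,c_1^2n^{-4/5}\le Cc_1^2.$$
For small $c_1$, (16) applies, and each pair contributes at least $cn^{-2/5}/K$ to the expected deficiency. Summing over the pairs proves the theorem. ∎

## Appendix C Auxiliary lemmas

**Lemma C.1.** *For $0\le y\le y'\le1$, we have $r(y',x)-r(y,x)\le y'-y$ and*
$$\mathbb E\big[(y\mathbf 1\{Y\ge y\}-y'\mathbf 1\{Y\ge y'\})^2\mid X=x\big]\le(y'-y)+|r(y,x)-r(y',x)|.$$

*Proof.* The first claim follows from $S(y'|x)\le S(y|x)\le1$. Suppressing $x$, the conditional expectation equals
$$y^2\big(S(y)-S(y')\big)+(y'-y)^2S(y')=y\big(r(y)-r(y')\big)+y'(y'-y)S(y').\qquad∎$$

**Lemma C.2.** *Under the assumptions of Theorem 1 with $B\ge1$, the function $r(\cdot,x)$ is $B$-Lipschitz, nondecreasing below $p^*(x)$ and nonincreasing above it. Put $\delta=1/(8B^2)$ and $A=16B^2$. There is a measurable $\rho(y,x)$, concave in $y$ and maximized at $p^*(x)$, such that*
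$$\rho(y,x)-\rho(y',x)\le r(y,x)-r(y',x)\le A\,[\rho(y,x)-\rho(y',x)]$$
*whenever $|y-p^*(x)|\le\delta$ and $y$ lies between $p^*(x)$ and $y'$.*

*Proof.* Suppress $x$. Almost everywhere, $r'=S-yf\in[-B,1]$. If $r$ is concave, take $\rho=r$.

Otherwise the distribution is regular, with support $[y_-,y_+]$, and $p^*\in[y_-,y_+)$. Inside the support, $r'=-f\varphi$ and $f=S/(y-\varphi)$. Since $\varphi$ is nondecreasing and $p^*$ is optimal, $\varphi\le0$ below $p^*$ and $\varphi\ge0$ above it. This proves the monotonicity claims.

Below $y_-$ we have $r'=1$. On $(y_-,p^*)$ we have $r'=S|\varphi|/(y+|\varphi|)$, which is nonincreasing and at most $1$. So $r$ is concave on $[0,p^*]$, and we take $\rho=r$ there.

Put $\gamma=1/(16B)$ and extend $\varphi$ by $1$ on $[y_+,1]$. For $y\ge p^*$, define
$$\rho(y)=r(p^*)-\gamma\int_{p^*}^y\varphi.$$
Then $\rho$ is concave and maximized at $p^*$. It remains to check the inequalities for $p^*\le y\le y'$ with $y\le p^*+\delta$. The upper one follows from $-r'\le B\varphi$.

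For the lower one, suppose first that $S(y')\ge\gamma$. On $(y,y')$ we have $\varphi\ge0$, hence $f\ge S\ge\gamma$, and so $-r'\ge\gamma\varphi$. Suppose instead that $S(y')<\gamma$, so that $r(y')<\gamma$. We have $r(p^*)\ge r(1/(2B))\ge4\gamma$, and therefore $r(y)\ge4\gamma-B\delta=2\gamma$. Thus $r(y)-r(y')\ge\gamma\ge\gamma\int_y^{y'}\varphi$. ∎

**Lemma C.3.** *For dyadic intervals of levels $l_0,\dots,m$, let $w_I\ge0$ and $s(I)\in[0,\infty]$. Suppose that $s(I')+s(I'')\le s(I)$ whenever $I',I''$ are the children of $I$. For every $c>0$ and every nondecreasing $H\ge0$,*
$$\sum_I|I|\,H(w_I)\,s(I)e^{-cs(I)}\le\frac2c\int_0^1H\Big(\max_{I\ni x}w_I\Big)dx,$$
*where terms with $s(I)=\infty$ are zero.*

*Proof.* The function $\Phi(s)=1-e^{-cs}$ is increasing and concave, and $\Phi(s)-\Phi(s/2)\ge\frac c2se^{-cs}$. Hence
$$\tfrac c2|I|s(I)e^{-cs(I)}\le|I|\Phi(s(I))-|I'|\Phi(s(I'))-|I''|\Phi(s(I'')).$$
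At level $m$ this holds with the children omitted. Telescoping gives, for every $J$,
$$\sum_{I\subseteq J}|I|s(I)e^{-cs(I)}\le2|J|/c.$$
For $z\ge0$, apply this to the maximal intervals $J$ with $H(w_J)>z$. They are disjoint, and their union is $\{x:H(\max_{I\ni x}w_I)>z\}$. Integrating over $z$ proves the lemma. ∎

**Lemma C.4.** *The set $\mathcal P$ has nested partitions $\mathcal A_k$, $k\ge0$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that*
$$\sup_{p\in\mathcal P}\sum_{k\ge0}\big(2^ke_k(p)\big)^2\le C(V).$$
*Here $e_k(p)$ is the $L_1[0,1]$ diameter of the cell of $\mathcal A_k$ containing $p$.*

*Proof.* We use the following case of the Ellipsoid Theorem (Talagrand, 2014, Section 4.1, with $\alpha=1$). The set $\mathcal E=\{z\in\ell^2:\sum_ii^2z_i^2\le1\}$ has nested partitions $\mathcal B_k$, with $|\mathcal B_0|=1$ and $|\mathcal B_k|\le2^{2^k}$, such that
$$\sup_{z\in\mathcal E}\sum_{k\ge0}\big(2^k\operatorname{diam}_{\ell^2}B_k(z)\big)^2\le C,$$
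where $B_k(z)$ is the cell containing $z$.

Let $q:[0,1]\to[0,1]$ be nondecreasing. Complete its graph by vertical segments to a curve from $(0,0)$ to $(1,1)$. For $t\in[0,2]$, let $h_q(t)$ be the height at which this curve meets the line $x+y=t$.

The function $h_q(t)-t/2$ is $\frac12$-Lipschitz and vanishes at $0$ and $2$. By Parseval's identity, its coefficient sequence $z(q)$ in the orthonormal basis $\sin(\pi it/2)$, $i\ge1$, lies in $\mathcal E$. The map $(x,y)\mapsto(x+y,y)$ preserves area, so
$$\|q-\tilde q\|_1=\int_0^2|h_q-h_{\tilde q}|\le\sqrt2\,\|z(q)-z(\tilde q)\|_2.$$

For each $p\in\mathcal P$, fix a decomposition $p=(V+2)(q_+-q_-)$ with $q_\pm:[0,1]\to[0,1]$ nondecreasing. For $k\ge1$, let $\mathcal A_k$ group the functions $p$ by the pair of cells of $\mathcal B_{k-1}$ containing $z(q_+)$ and $z(q_-)$. The cardinality and diameter bounds follow. ∎

**Lemma C.5.** *Let $h(y,x)$ be smooth and vanish for $y\notin(1/8,7/8)$. If $\|h\|_{C^2}$ is below a small absolute constant, then $r_0+h$ is the revenue function of a distribution with uniform $X$ that satisfies parts 1–3 of Assumption 1. Its density lies in $[1/9,3]$ and is smooth for $y\in(1/4,3/4)$.*

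*Proof.* The function $r_0(y)/y$ falls from $1$ to $0$ on $[0,1]$. It is the survival function of the density
$$f_0(y)=\begin{cases}2,&0\le y\le1/4,\\ 1/(8y^2),&1/4\le y\le3/4,\\ 2-1/y^2,&3/4\le y\le1.\end{cases}$$
This density is $16$-Lipschitz and lies in $[2/9,2]$, and $|r_0''|\le4$. The perturbed density is $f_0-\partial_y(h/y)$. The added term integrates to zero in $y$ and has $C^1$ norm at most $C\|h\|_{C^2}$. All claims follow, since $C_0\ge17$ and $\overline C\ge5$. ∎
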